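# A Square-Root Law for Market Loyalty in Finite Populations of Adaptive Traders

Claude

*Autonomous unpublished manuscript*

## Abstract

Traders who learn from their own returns can become loyal to one of several identical markets, and the theory of infinite populations then predicts equal market shares. We ask how large a population this requires, and how many markets a finite population can sustain. We study $N$ identical traders with long memory $1/r$ at identical markets with bounded returns. Our main example is a fair double auction whose participants buy or sell at random. For two markets and any fixed intensity of choice $\beta$ above the segregation threshold, we prove a large deviation principle for the steady state, with an explicit rate function. Equal sharing breaks down when the memory crosses an explicit multiple of $\sqrt N$. The transition is continuous when loyalty is weak and discontinuous when it is strong. For any fixed number $M$ of markets, assuming very sharp choices ($\beta r^2\ge N^M$) and a fixed, sufficiently large number of resident traders per market, we obtain the steady state in product form. The traders divide equally among $k$ markets and desert the others. Up to rounding and the constraint $1\le k\le M$, the number $k$ is an explicit multiple of $Nr^2/\log^2(\beta r)$.

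## Introduction

Two forces act on a trader who can choose between venues. Good experiences draw the trader back to the same place, which lets different traders settle at different venues. The need for a counterparty draws everyone towards the busiest venue. Whether competing markets coexist depends on the balance between these forces.

They have mostly been studied separately. Tipping caused by market size is a classical subject of equilibrium theory [1, 2]. Loyalty caused by reinforcement was found by Weisbuch, Kirman and Herreiner [3]. Alorić, Sollich, McBurney and Galla [4] showed that it can segregate an initially homogeneous population across double auctions. They used simulations and a Fokker–Planck description that takes $N\to\infty$ before the forgetting rate $r$ is made small, and they asked whether segregation is intrinsic to adaptive agents or depends on their particular model.

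Later work treated two, four or infinitely many traders [5] and brought in large deviation methods for the infinite population [6]. With several markets, Nicole, Alorić and Sollich [7] found that dominance is typical when markets differ, whereas identical markets share the traders equally. They noted that symmetry breaking might have been expected in the latter case, but did not observe it.

The limit $N\to\infty$ removes the advantage of size. A fair auction with $n$ participants loses a fraction of order $n^{-1/2}$ of its trades to random imbalance between buyers and sellers. This looks harmless, but loyalty lasts for a time of order $e^{V/r}$, where $V$ depends on the returns. A change of order $N^{-1/2}$ in $V$ therefore matters once $1/r$ is of order $\sqrt N$.

Here we determine the steady state of the $N$-trader process in this regime. We take identical traders and identical markets, so that any asymmetry is spontaneous, and we allow any market mechanism with bounded returns that satisfies three conditions. For two markets at fixed $\beta$ we find the tipping transition and its order. For more markets, under very sharp choices and with a fixed number of resident traders, we find how many markets survive. We know of no earlier derivation of either result.

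Several ingredients have precedents. Expansions for escape rates of jump processes, and the failure of the diffusion approximation for them, are classical [8]. Denrell [9] showed that adaptive choice makes a learner sensitive to more than the mean return. Xu and Yun [10] obtained rigorous steady states for one forgetful learner under a different rule. The product measure that we reach is familiar from zero-range processes [11], where size-dependent or non-monotone rates produce discontinuous transitions and multiple condensates [12, 13]. In those processes the rates are given. Our task is to derive them from the learning dynamics, accurately enough to control events of probability $e^{-cN}$.

The Results section sets out the model and states the theorems. The Discussion considers their meaning and limits, and the Methods section contains the proofs.

## Results

### Model of Learning in Finite Markets

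**Traders.** There are $N$ traders and $M$ markets. Trader $i$ holds attractions $A^i_m\in[0,1]$. In each period the traders choose independently, and trader $i$ picks market $m$ with probability proportional to $e^{\beta A_m^i}$. After receiving a score $S^i(t)$, the trader applies the rule of [4],

$$A^i_m(t+1)=(1-r)A^i_m(t)+rS^i(t)\,\mathbf 1\{i\text{ chose }m\}.\tag{1}$$

Each market may also have a fixed number $R\ge0$ of *residents*, who trade there in every period.

**Markets.** A market with $n$ participants pays an exchangeable vector of scores $(S_1,\dots,S_n)\in[0,1]^n$. Its law depends only on $n$, and the draws are independent across markets and periods. Put $\phi_n(u)=\mathbb E e^{uS_1}$ and $q_n=\mathbb P(S_1>0)$.

We assume that there is a limiting score $S$, with generating function $\phi$, mean $\bar s$ and $Q=\mathbb P(S>0)\in(0,1)$, such that the following conditions hold.

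- **(A1) Small markets lose trades.** For some $\gamma>0$, uniformly in $s\ge0$,
$$\mathbb P(S_1>s)=(1-\gamma n^{-1/2})\,\mathbb P(S>s)+o(n^{-1/2}).$$
- **(A2) Tiny positive scores are rare.** For some $C$ and all $n$ and $s$, $\mathbb P(0<S_1\le s)\le Cs$.
- **(A3) Scores are weakly dependent.** For every $\varepsilon>0$ and $K\ge0$ there is $c>0$ such that, for all large $n$, all $k\le n$ and all $u_1,\dots,u_k\le K$,
$$\mathbb E\exp\Big(\sum_{i\le k}u_iS_i\Big)\le\prod_{i\le k}\big(\phi(u_i)+\varepsilon\big)+e^{Kk-cn}.$$

The attractions form a Feller chain on a compact space, so a stationary law exists. By *steady state* we mean any stationary law.

**The fair double auction.** Our main example is the unbiased market of [4], with buying preference $1/2$ and bounded valuations. Each participant independently draws a number $X$ and tosses a fair coin, then bids $\pi_0+X$ or asks $\pi_0-X$. The price is the midpoint of the average bid and the average ask. Bids above the price and asks below it are valid, and as many valid orders as possible are paired at random. A matched participant scores the distance between order and price, and everyone else scores zero.

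**Proposition 1.** *Let $X$ have a Lipschitz density $f$ on $\mathbb R$, supported in $[-\frac12,\frac12]$, with $0<\mathbb P(X>0)<1$. Then (A1)–(A3) hold with $S=\max(X,0)$ and*

$$\gamma=\frac1Q\sqrt{\frac{2v}{\pi}},\qquad v=\mathbb E\big[(\mathbf 1\{X>0\}-f(0)(X-\mathbb EX))^2\big].$$

The width of the support only fixes the unit of score. For the Gaussian valuations of [4], smoothly truncated far out, the formula gives $Q\approx0.69$ and $\gamma\approx0.87$.

### Two Markets

**A single trader.** Let $x=A_1-A_2$ and $p(x)=1/(1+e^{-\beta x})$. With limiting scores, $x$ changes by $r\xi$ in each period, where $\xi=S-x$ with probability $p(x)$ and $\xi=-S-x$ otherwise. The drift is

$$b(x)=\mathbb E\xi=\bar s\tanh(\beta x/2)-x .$$

Above the familiar threshold $\beta_s=2/\bar s$ (compare [3]), the drift has two stable zeros $\pm x_*$. We call $\sigma=x_*/\bar s\in(0,1)$ the *strength of loyalty*: a trader at $x_*$ picks market 1 with probability $(1+\sigma)/2$.

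Define

$$\Gamma(x,u)=\mathbb E\int_0^\xi e^{us}\,ds=\frac{e^{-ux}\,[\,p(x)\phi(u)+p(-x)\phi(-u)\,]-1}{u}.$$

This function is smooth, $\partial_u\Gamma>0$ and $\Gamma(x,0)=b(x)$. For $|x|<\bar s$ the variable $\xi$ takes both signs, so $\Gamma(x,\cdot)$ has a unique root $u(x)$. The root is smooth and odd in $x$, and has the sign of $-b(x)$. Put $D(x)=\partial_u\Gamma(x,u(x))$ and

$$V=-\int_0^{x_*}u(x)\,dx,\qquad j(x)=\frac{\gamma\,p(x)\,e^{-xu(x)}}{D(x)}\,\frac{\phi(u(x))-1}{u(x)},\qquad J=\int_{-x_*}^{x_*}j(x)\,dx.\tag{2}$$

Both $V$ and $J$ are positive. The first is the barrier to a change of loyalty, and the second measures how lost trades tilt that barrier.

**The population.** Given a small $\delta>0$, call a state *settled* if every trader is within $\delta$ of $x_*$ or of $-x_*$. Let $n_1,n_2$ be the sizes of these two loyalty groups, and let $z=(n_1-n_2)/N$. Define

$$I(z)=\tfrac{1+z}2\log(1+z)+\tfrac{1-z}2\log(1-z),\qquad G(z)=\frac{\sqrt2}{\sigma}\Big(2-\sqrt{1+\sigma z}-\sqrt{1-\sigma z}\Big).$$

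**Theorem 1.** *Assume (A1)–(A3). Let $M=2$, and fix $\beta$ and $R\ge0$.*

*(a) Let $\beta\le\beta_s$, and let $N\to\infty$ and $r\to0$ in any way. In the steady state, each market's share of attendance tends to $1/2$ in probability.*

*(b) Let $\beta>\beta_s$, and let $N\to\infty$ with*

$$r\log N\to0,\qquad \frac{J}{r\sqrt N}\to\tau\in[0,\infty).$$

*Put $F=I-\tau G$. For every $\varepsilon>0$ and every sufficiently small $\delta>0$, the steady state is settled with probability tending to one. For all large $N$ and all possible $z$,*

$$\Big|\frac1N\log\mathbb P(z\mid\text{settled})+F(z)-\min F\Big|\le\varepsilon .\tag{3}$$

*(c) In the setting of (b), start from any settled state. The probability that a given trader has changed loyalty after $T_0=\lceil e^{V/(20r)}\rceil$ further settled periods is of exact order $T_0\,r\,e^{-V/r}$.*

Part (c) confirms, in this setting, the exponentially slow switching suggested in [4]. The prefactor is given in Eq. (11). A Fokker–Planck truncation would replace $u(x)$ by $-2b(x)/\mathbb E\xi^2$, which involves only two moments of the score, whereas (2) involves its generating function.

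**The tipping transition.** By (3), $z$ concentrates on the minimizers of $F$. Market 1 then attracts a share $(1+\sigma z)/2$ of the traders.

**Corollary 1.** *In the setting of Theorem 1(b), let $\tau_c=\inf_{0<z\le1}I(z)/G(z)>0$. For $\tau<\tau_c$ the market shares tend to $1/2$ in probability. For $\tau>\tau_c$ they stay bounded away from $1/2$ with probability tending to one. Moreover:*

- *if $\sigma^2\le8/15$, then $\tau_c=\sqrt2/\sigma$ and the minimizers of $F$ leave zero continuously;*
- *if $\sigma^2>8/15$, then $\tau_c<\sqrt2/\sigma$ and they leave zero by a jump;*
- *as $\tau\to\infty$, they tend to $\pm1$.*

The critical population size is thus $(J/\tau_c)^2r^{-2}$. The transition changes order at $\beta\approx1.27\,\beta_s$, for every mechanism that satisfies our conditions.

### Many Markets

**Sharp choices.** At very large $\beta$, a trader leaves a market only after a run of about

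$$L=\frac{\log(\beta r)}{r}$$

periods without a trade. We call $L$ the traders' *patience*. Define

$$\rho_n=\prod_{k\ge0}\phi_n\big(-\beta r(1-r)^k\big).$$

In this subsection a state is *settled* if every trader has a *home* market whose attraction exceeds all others by at least $\bar s/2$. Let $n_m$ count the traders with home $m$, and write $\mathbf n=(n_1,\dots,n_M)$.

**Theorem 2.** *Assume (A1)–(A3). There is a constant $R_0$, depending only on the mechanism, with the following property. Fix $M\ge2$ and $R\ge R_0$, and let $N\to\infty$ with*

$$r\log N\to0,\qquad \beta r^2\ge N^M,\qquad L\le N^2 .$$

*Then the steady state is settled with probability tending to one. Uniformly in $\mathbf n$,*

$$\mathbb P(\mathbf n\mid\text{settled})=\frac{1+O(1/N)}{\mathcal Z}\prod_{m=1}^M\prod_{l=1}^{n_m}\frac{q_{l+R}}{l\,\rho_{l+R}},\tag{4}$$

*where $\mathcal Z$ normalizes the product.*

**The number of surviving markets.** The residents are too few to affect the macroscopic outcome, and $R$ disappears from it.

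**Corollary 2.** *In the setting of Theorem 2, suppose that*

$$\frac{\gamma Q}{1-Q}\,\frac L{\sqrt N}\to\tilde\tau\in[0,\infty].$$

*For finite $\tilde\tau$, the probability (4) equals $\exp(-N[\tilde F(\mathbf n/N)-\min\tilde F+o(1)])$, where*

$$\tilde F(\mathbf y)=\sum_m\big(y_m\log y_m+2\tilde\tau\sqrt{y_m}\big).$$

*The shares $\mathbf n/N$ concentrate on vectors with $k$ entries equal to $1/k$ and all other entries zero, where $k$ minimizes $2\tilde\tau\sqrt k-\log k$ over $1\le k\le M$. For $\tilde\tau=\infty$ the same holds with $k=1$.*

Thus $k$ is $\tilde\tau^{-2}$, rounded up or down and restricted to $[1,M]$. Markets disappear one at a time as patience grows. The step from $k+1$ to $k$ markets occurs at

$$\tilde\tau=\frac{\log(1+1/k)}{2(\sqrt{k+1}-\sqrt k)}.$$

## Discussion

In our setting, loyalty does not depend on the details of the auction: it arises for every mechanism satisfying (A1)–(A3). Equal coexistence of the loyalty groups needs, in addition, a population of the order of the squared memory. The infinite-population theory corresponds to $\tau=0$ and cannot detect this requirement.

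Loyalty is also the cause of the tipping. Below $\beta_s$, the advantage of size leaves the shares equal however long the memory. Above $\beta_s$, it is amplified by a factor $1/r$. This mechanism differs from the consolidation found in [5, 7], which is already present at $N=\infty$.

Under the sharp choices of Theorem 2, learning selects a market size. When $1\ll\tilde\tau^{-2}\le M$, each surviving market holds about $(\gamma QL/(1-Q))^2$ traders. For the truncated valuations of [4] this is about $3.8L^2$. The fraction of trades lost at that size is about $(1-Q)/(QL)$, which contains neither $N$ nor $\gamma$. In this range, a larger population or a better matching technology gives more markets of the same liquidity.

**Outlook.** The theorems concern steady states, which may take very long to reach. They do not cover unbounded scores, unequal markets, several classes of traders, or learned buying and selling roles. Three or more markets at fixed $\beta$ remain open, as does the removal of residents from Theorem 2. Learned roles seem the most interesting extension, because the imbalance between buyers and sellers then becomes a second slow variable.

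## Methods

Positive constants $c,C$ may change from line to line and do not depend on $N$ or $r$. Estimates are uniform in the initial state. A quantity is *negligible* if it is smaller than every power of $1/N$. When $r\log N\to0$, the quantity $e^{-c/r}$ is negligible.

Integrating (A1) against $ue^{us}\,ds$ on $[0,1]$, and using $|e^u-1|\le C|\phi(u)-1|$ for $u\le K$, gives

$$\phi_n(u)-1=(\phi(u)-1)\big(1-\gamma n^{-1/2}+o(n^{-1/2})\big)\quad\text{uniformly in }u\le K.\tag{5}$$

### The Fair Double Auction

We prove Proposition 1. Let $\omega_i=1$ for buyers and $\omega_i=-1$ for sellers. The price is $\pi_0+\zeta$, where $\zeta$ is half the difference between the buyers' and the sellers' averages of $X$. If a side is empty, nobody trades. Order $i$ is valid when $Y_i=X_i-\omega_i\zeta>0$, and it pays $Y_i$ if matched.

**Condition (A2).** Given the roles and the other valuations, $Y_1$ is an affine function of $X_1$ with slope at least $1/2$. Its conditional density is therefore bounded.

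**Condition (A1).** Outside an event of probability $e^{-cn}$, both sides have at least $n/3$ members. The shift $\zeta'$ computed without participant 1 then differs from $\zeta$ by $O(1/n)$. It is independent of $(X_1,\omega_1)$ and has second moment $O(1/n)$. Since $\omega_1$ is symmetric and $f$ is Lipschitz,

$$\mathbb P(Y_1>s)=\mathbb P(X>s)+O(1/n).$$

Let $Z$ be the number of valid bids minus the number of valid asks. Asymptotic equicontinuity of the empirical process [14, Ch. 19] gives

$$Z=\sum_i\omega_i\mathbf 1\{X_i>0\}-nf(0)\zeta+o_P(\sqrt n),\qquad n\zeta=\sum_i\omega_i(X_i-\mathbb EX)+o_P(\sqrt n).$$

Hence $Z/\sqrt n$ is asymptotically normal with mean zero and variance $v>0$. Its second moment is bounded, by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. So $\mathbb E|Z|\sim\sqrt{2vn/\pi}$.

The $|Z|$ unmatched valid orders are a uniform sample from the longer side. On that side, the fraction of valid orders with $Y_i>s$ tends in probability to $\mathbb P(X>s)/Q$, uniformly in $s\ge0$. By exchangeability,

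$$\mathbb P(Y_1>s,\ 1\text{ unmatched})=\gamma n^{-1/2}\,\mathbb P(X>s)+o(n^{-1/2}).$$

Subtracting proves (A1).

**Condition (A3).** Fix a small $d>0$. By the Hoeffding and DKW inequalities, outside an event of probability $e^{-cn}$ we have $|\zeta|\le d$, and at most a fraction $d$ of the valid orders on the longer side is unmatched. Given such orders, any $l$ specified participants are all valid and unmatched with probability at most $d^l$. Also

$$e^{u_iS_i}\le f_i+\mathbf 1\{i\text{ valid and unmatched}\},\qquad f_i=\sup_{|s|\le d}e^{u_i\max(X_i-s,0)}.$$

Expanding the product bounds the contribution of this event by $\prod_i(\mathbb Ef_i+d)$. Since $f$ is bounded, $\mathbb Ef_i\le\phi(u_i)+Cd$ uniformly in $u_i\le K$. The exceptional event contributes at most $e^{Kk-cn}$. ∎

### Reduction to Loyalty Counts

Both theorems use the following construction. Suppose that, from every state, the system is settled $H$ periods later except with a negligible probability $\chi$. The steady state is then settled with probability at least $1-\chi$.

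A *block* starts in a settled state and ends at the time $T$ of the $T_0$-th return to the settled set. Conditioning on the state $H$ periods earlier bounds the expected number of unsettled periods in a block by $H+\chi\,\mathbb ET$. Inspecting the system every $H$ periods gives a binomial tail bound. With $T_1=4HT_0$, we obtain

$$T\ge T_0,\qquad \mathbb ET\le\frac{T_0+H}{1-\chi},\qquad \mathbb P(T>T_1)\le e^{-T_0/2}.\tag{6}$$

The steady state conditioned on being settled is invariant under the return map, and hence under a block. Let $\Pi$ be the resulting law of $\mathbf n$. Let $P(\mathbf n,\mathbf n')$ be the probability that a block leads from $\mathbf n$ to $\mathbf n'$, averaged over the conditional law of the initial state. If $\Pi(\mathbf n)=0$, use any settled state with counts $\mathbf n$. Then $\Pi P=\Pi$ exactly, although the counts need not form a Markov chain.

Call two count vectors *adjacent* if they differ by the move of one trader. Let $\nu$ be the number of count vectors.

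**Lemma 1.** *Let $\mu$ and $w$ be positive, with $\mathcal C(\mathbf n,\mathbf n')=\mu(\mathbf n)w(\mathbf n,\mathbf n')$ symmetric on adjacent pairs. Suppose that*

1. *$e^{-\varepsilon}\le P/w\le e^{\varepsilon}$ on adjacent pairs;*
2. *any distinct non-adjacent $\mathbf n,\mathbf n'$ are joined by a path whose edges $e$ all satisfy $\mu(\mathbf n)P(\mathbf n,\mathbf n')\le\varepsilon\nu^{-2}\mathcal C(e)$.*

*Then $\max(\Pi/\mu)\le e^{3\varepsilon\nu}\min(\Pi/\mu)$.*

*Proof.* Let $s>s'$ be consecutive values of $\Pi/\mu$. Let $\mathcal C_*$ be the sum of $\mathcal C$ over edges leaving the set $\{\Pi/\mu\ge s\}$. The stationary flux out of this set is at least $se^{-\varepsilon}\mathcal C_*$. The path of every long jump into the set crosses its boundary, so the flux in is at most $s'(e^\varepsilon+\varepsilon)\mathcal C_*$. The two fluxes are equal, hence $s\le e^{3\varepsilon}s'$. There are at most $\nu$ values. ∎

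### Proofs for Two Markets

**Increments of one trader.** Let $y=N^{-1}\sum_ip(x^i)$. Since $|x^i|\le1$, this is bounded away from 0 and 1. Given the state, the attendances are $Ny(1+o(1))$ and $N(1-y)(1+o(1))$ except with negligible probability.

From now on, $r\xi$ is a trader's actual increment. By (A1), conditional expectations of smooth functions of $\xi$ are within $O(N^{-1/2})$ of their limiting values. Stationarity of $x^2$ therefore gives

$$\mathbb E[x\,b(x)]=O(r+N^{-1/2}).$$

If $\beta\le\beta_s$, then $xb(x)<0$ for $x\ne0$. So $x\to0$ in probability, uniformly over traders, which proves Theorem 1(a).

Now take the setting of part (b), where $N^{-1/2}=O(r)$. Eq. (5) and the definition of $j$ give, locally uniformly in $|x|<\bar s$,

$$\mathbb E\int_0^\xi e^{u(x)s}\,ds=-D(x)\Big[\frac{j(x)}{\sqrt{Ny}}-\frac{j(-x)}{\sqrt{N(1-y)}}\Big]+o(r).\tag{7}$$

Let $U(x)=\int_{x_*}^xu$. This function is even, vanishes at $\pm x_*$ and equals $V$ at 0. At these three points $U''=-b'/D\ne0$.

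**A bound for several traders.** Extend $U$ from $[-x_*,x_*]$ to a function $\hat U$ on $[-1,1]$ by setting $\hat U(x)=c_1(|x|-x_*)^2$ outside. By concavity, $b(x)\le b'(x_*)(x-x_*)$ for $x>x_*$. We can therefore choose $c_1>0$ so small that $\Gamma(x,\hat U'(x))<0$ for $x>x_*$ and $\hat U(1)\le V/2$. Since $\Gamma$ increases in $u$,

$$1+\tilde u\,\Gamma(x,\tilde u)<1\quad\text{for }\tilde u=0.9\,\hat U'(x),\quad x\notin\{0,\pm x_*\}.$$

The left side is the limiting value of $\mathbb Ee^{\tilde u\xi}$.

Fix $\eta\in(0,x_*/2)$ so small that $U(2\eta)\ge0.9V$ and that $x^2$ has conditional drift at least $cr^2$ on $[-2\eta,2\eta]$. This is possible because that drift is $2rx(b(x)+O(r))+r^2\mathbb E\xi^2$.

Say that a trader *wavers* on first entering $[-\eta,\eta]$. Let $\Psi_i(t)=\exp(0.9\,\hat U(x^i(t))/r)$ up to and including that time, and $\Psi_i(t)=0$ afterwards. Put $k_N=\lceil\sqrt r\,N\rceil=o(N)$.

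Consider a set $\mathcal I$ of at most $k_N$ traders. In one period $\Psi_i$ is multiplied by at most $e^{\tilde u_i\xi_i+Cr}$. Condition on the choices, apply (A3) in each market, and then average over the independent choices. The additive error in (A3), and the event that an attendance is below $cN$, contribute $e^{Ck_N-cN}$, which is negligible relative to the main term. Hence for each $\delta'>0$ there is $c>0$ with

$$\mathbb E\Big[\prod_{i\in\mathcal I}\Psi_i(t+1)\,\Big|\,\text{past}\Big]\le\prod_{i\in\mathcal I}\big[(1-c)\Psi_i(t)+e^{C\delta'^2/r}\big].$$

The second term covers traders within $\delta'$ of $\pm x_*$, and $C$ does not depend on $\delta'$. The bound holds for every subset of $\mathcal I$, so we may expand products and iterate backwards in time. For any times $t_i$, this gives

$$\mathbb E\prod_{i\in\mathcal I}\Psi_i(t_i)\le\prod_{i\in\mathcal I}\big[(1-c)^{t_i}\Psi_i(0)+e^{C\delta'^2/r}\big].\tag{8}$$

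**Settling.** From any state, a trader leaves $[-2\eta,2\eta]$ in expected time $O(r^{-2})$. It therefore does so within $r^{-3}$ periods, except with probability $e^{-c/r}$.

Restart (8) at that moment, for this trader alone and with $\delta'\ll\delta$. The starting value of $\hat U$ is at most $U(2\eta)<U(\eta)$. By Markov's inequality, except with probability $e^{-c/r}$, the trader does not waver between then and time $H=\lceil r^{-4}\rceil$, and is within $\delta$ of $\pm x_*$ at time $H$. Thus (6) applies with $T_0=\lceil e^{V/(20r)}\rceil$.

**Simultaneous switches.** Start from a settled state and take $\delta'=\delta$. Each factor on the right of (8) is at most $e^{C\delta^2/r}$, whereas $\Psi_i\ge e^{0.81V/r}$ when trader $i$ wavers. Summing over traders and times gives, for small $\delta$,

$$\mathbb P(\text{at least }k\text{ traders waver by time }T_1)\le e^{-0.7Vk/r},\qquad k\le k_N.\tag{9}$$

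Similarly, at a given time, the probability that $k_N$ traders have not wavered but are more than $\sqrt\delta$ from $\pm x_*$ is at most $(Ne^{-c\delta/r})^{k_N}$. Since $k_N/r\ge N/\sqrt r$, it follows that, except with probability $e^{-N}$,

$$y(t)=\tfrac12(1+\sigma z)+O(\sqrt\delta)\quad\text{for all }t\le T_1,\tag{10}$$

where $z$ refers to the start of the block.

**The switching rate.** Put

$$\ell_1=\frac1{r\sqrt{N(1+\sigma z)/2}},\qquad \ell_2=\frac1{r\sqrt{N(1-\sigma z)/2}}.$$

These numbers are bounded. Define a function $a$ by $a(0)=0$ and

$$a'(x)=\ell_1j(x)-\ell_2j(-x)-\frac{u'(x)\,\partial_u^2\Gamma(x,u(x))}{2D(x)}.$$

The last term is odd, because $\Gamma(-x,-u)=-\Gamma(x,u)$. Set

$$w_{1,2}=\frac{rD(x_*)}{2\pi}\sqrt{u'(x_*)\,|u'(0)|}\;e^{a(\pm x_*)-V/r},\qquad\text{so that}\qquad \frac{w_1}{w_2}=e^{J(\ell_1-\ell_2)}.\tag{11}$$

Fix $\varepsilon\in(0,1)$. We show that, for small $\delta$, a trader loyal to market $m$ switches in a block with probability within a factor $e^{2\varepsilon}$ of $T_0w_m$. By symmetry we may take $m=1$.

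Let $g$ be a smooth probability density supported in $[-1,1]$, and write $\hat x=(x-x_*)/\sqrt r$. For $x\ge-x_*$ define

$$W_\pm(x)=\frac{U(x)}r+a(x)\pm\varepsilon x,\qquad \Theta(x)=\int_{\hat x}^\infty g,\qquad h_\pm(x)=\int_x^\infty e^{W_\pm}\,\Theta .$$

As $\Theta$ vanishes beyond $x_*+\sqrt r$, we need $W_\pm$ only near $[-x_*,x_*]$.

The one-period drift of $h_\pm$ is $-r\,\mathbb E\int_0^\xi(e^{W_\pm}\Theta)(x+rs)\,ds$. We insert the expansions

$$e^{W_\pm(x+rs)}=e^{W_\pm(x)+us}\Big[1+r\big(\tfrac12u's^2+(a'\pm\varepsilon)s\big)+O(r^2)\Big],$$

$$\Theta(x+rs)=\Theta(x)-\sqrt r\,s\,g(\hat x)+O(r)\,\mathbf 1\{|\hat x|\le2\}.$$

While (10) holds, the choice of $a'$ cancels both (7) and the $u'$ term. The drift is therefore

$$-r^2e^{W_\pm}\Theta\,\big[\pm\varepsilon D+O(\sqrt\delta)+o(1)\big]+r^{3/2}De^{W_\pm}g(\hat x)+O(r^2).\tag{12}$$

For small $\delta$, the first term is nonpositive for $h_+$ and nonnegative for $h_-$.

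Let $\vartheta$ be the first time with $x\le-x_*+\delta$. Let $T'$ be the earliest of $\vartheta$, $T$, $T_1$ and the first failure of (10). Let $T''$ be the earlier of $T'$ and the trader's wavering time. By (6), (9) and (10), both $T'$ and $T''$ have mean $T_0(1+o(1))$.

To sum the second term of (12), consider the expected occupation measure of $\hat x$ before $T''$, normalized to mass one. On $[\eta,1]$ the drift of $(x-x_*)^2$ is at most $-cr(x-x_*)^2+Cr^2$. As $r^2T_0\to\infty$, these measures have bounded second moments and are tight. For a smooth, compactly supported $\psi$, the drift of $\psi(\hat x)$ is

$$r\big[b'(x_*)\,\hat x\,\psi'(\hat x)+D(x_*)\,\psi''(\hat x)\big]+o(r).$$

Summing up to $T''$ shows that every limit measure annihilates this Ornstein–Uhlenbeck generator. The limit is therefore the centred Gaussian of variance $1/u'(x_*)$. On the support of $g$ we have $U/r=u'(x_*)\hat x^2/2+o(1)$. So the expected sum of the last two terms of (12) before $T'$ is

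$$(1+o(1))\,T_0\,r^{3/2}D(x_*)\sqrt{u'(x_*)/2\pi}\;e^{a(x_*)\pm\varepsilon x_*}.\tag{13}$$

It remains to evaluate $h_\pm$ at the endpoints.

- At time 0, and at time $T$ if $T<\vartheta$, we have $h_\pm\le e^{C\delta^2/r}$. For small $\delta$ this is negligible relative to (13).
- Stopping because $T>T_1$ or because (10) fails contributes at most $Ce^{V/r}(e^{-T_0/2}+e^{-N})=o(1)$.
- At time $\vartheta$, Laplace's method gives $h_\pm=(1+o(1))\,e^{V/r}\sqrt{2\pi r/|u'(0)|}$.

Optional stopping for $h_+$ and $h_-$ now yields

$$e^{-\varepsilon-o(1)}\le\frac{\mathbb P(\vartheta\le T)}{T_0w_1}\le e^{\varepsilon+o(1)}.$$

By (8) restarted at $\vartheta$, the trader returns within the block with conditional probability $o(1)$. This proves the claim, and with it Theorem 1(c).

**The steady state.** By (9), two traders waver in a block with probability at most $e^{-1.4V/r}+e^{-T_0/2}$, which is negligible relative to $T_0w_m$. So condition 1 of Lemma 1 holds, with error $3\varepsilon$, for the rates $T_0n_1w_1$ and $T_0n_2w_2$.

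These birth–death rates are reversible. Since $\log w_m$ is Lipschitz in $z$, Eq. (11) shows that their reversible weights satisfy

$$\frac{\mu(n_1)}{\mu(n_1-1)}=\frac{N-n_1+1}{n_1}\,e^{2\tau G'(z)+o(1)}.$$

Hence $\log\mu=-NF(z)+\text{const}+o(N)$, uniformly in $z$.

For condition 2, note that all the rates exceed $e^{-V/r}$. Along a jump of length $l\ge2$, the weight $\mu$ varies by a factor of at most $\min\{(CN)^l,e^{CN}\}$. The jump has probability at most $e^{-0.7V\min(l,k_N)/r}+e^{-T_0/2}$. The condition follows from $r\log N\to0$ when $l\le k_N$, and from $k_N/r\gg N$ when $l>k_N$.

Lemma 1 bounds the oscillation of $\log(\Pi/\mu)$ by $9\varepsilon(N+1)$. As $\varepsilon$ was arbitrary, Theorem 1(b) follows. ∎

**Proof of Corollary 1.** By the definition of $\tau_c$, zero is the only minimizer of $F$ for $\tau<\tau_c$ and is not a minimizer for $\tau>\tau_c$. Next,

$$F''(z)=\sum_{k\ge0}\Big(1-\frac{\tau\sigma}{\sqrt2}\,d_k\sigma^{2k}\Big)z^{2k},\qquad d_k=\binom{-3/2}{2k}.$$

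Here $d_0=1$, and the ratios $d_{k+1}/d_k$ decrease strictly from $15/8$.

Suppose that $\sigma^2\le8/15$. Then $F$ is strictly convex at $\tau=\sqrt2/\sigma$, and $F''(0)<0$ for larger $\tau$. This identifies $\tau_c$. Uniqueness of the minimizer at $\tau_c$ gives continuity.

Suppose that $\sigma^2>8/15$. At $\tau=\sqrt2/\sigma$ the quadratic term of $F$ vanishes and the quartic term is negative, so $\tau_c<\sqrt2/\sigma$. For $\tau$ near $\tau_c$, the function $F$ is then positive on a fixed punctured neighbourhood of zero, so the minimizers jump.

The last assertion holds because $I$ is bounded and $G$ increases strictly with $|z|$. ∎

### Proofs for Many Markets

**Constants.** Write $\lambda=1-r$, $v_k=\beta r\lambda^k$ and $\kappa=-\log(1-Q)$. The hypotheses give $rL\to\infty$ and $1/r\le L\le N^2$.

A market containing $k$ specified traders has at least $k+R$ participants. Apply (A3) with $K=0$. If $v_*$ and $R_0$ are large and all $u_i\ge v_*$, then

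$$\mathbb E\exp\Big(-\sum_{i\le k}u_iS_i\Big)\le e^{-0.9\kappa k}+e^{-c(k+R)}\le e^{-c_0k},\qquad c_0=\min(c,\kappa/2).\tag{14}$$

Fix $\varepsilon=c_0/100$. After enlarging $v_*$ and $R_0$, a second use of (A3) improves the bound to $e^{-(\kappa-\varepsilon)k}$ for $k\le2$. As markets are independent, both bounds hold for any $k$ traders, conditionally on all choices.

Enlarge $R_0$ again so that, for $n\ge R_0$, the mean score is at least $3\bar s/4$ and $|\log(1-q_n)+\kappa|\le\varepsilon/2$. By (A2), $\log\phi_n(-v)=\log(1-q_n)+O(1/v)$ for $v\ge1$. For $v\le1$ it is $O(v)$. Summing over the $v_k$ gives

$$e^{-(\kappa+\varepsilon)L}\le\rho_n\le e^{-(\kappa-\varepsilon)L}.\tag{15}$$

Let $\rho_n(s)=\prod_k\phi_n(-sv_k)$, which decreases in $s$. Multiplying $s$ by a power of $\lambda$ shifts the index $k$. Shifts of order $1/r$ give

$$\rho_n(2)\le\rho_n(5/4)\le e^{-c/r}\rho_n,\qquad \rho_n(1/2)\le e^{C/r}\rho_n.\tag{16}$$

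We use blocks with $H=\lceil2L/r\rceil$ and $T_0=\lceil e^{c_0L/10}\rceil$. Note that $\beta\lambda^H\le e^{-L}$.

**Straying.** The *lead* of market $m$ over $m'$ is $\beta(A_m-A_{m'})$. The probability of choosing $m'$ is at most $e^{-\text{lead}}$. If the initial lead is $g$ and the trader keeps choosing $m$, the lead at time $t$ is

$$\lambda^tg+\sum_{k<t}v_kS(t-1-k).\tag{17}$$

The trader *strays* on choosing a market other than $m$. Let $L'=L(1-o(1))$ be the number of indices $k$ with $v_k\ge v_*$.

Suppose that each trader $i$ in some set starts with a market whose leads are all at least $g_i$. Then

$$\mathbb P(\text{each }i\text{ first strays at time }t_i)\le\prod_iM\exp\big(-\lambda^{t_i}g_i-\kappa'\min(t_i,L')\big).\tag{18}$$

Here $\kappa'=\kappa-\varepsilon$ for at most two traders, and $\kappa'=c_0$ in general. To prove (18), condition backwards in time. At $t_i$, bound the probability of straying by means of (17). In each earlier period, use (14) or its improvement to integrate out the scores whose weights are at least $v_*$.

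We draw two consequences.

**(i)** A trader with leads at least $c/r$ strays within $T_1$ periods with negligible probability. Indeed, the polynomially many terms with $t\le L'$ are each at most $e^{-c'/r}$, and the rest sum to at most $MT_1e^{-(\kappa-\varepsilon)L'}$.

**(ii)** In a settled state $g_i\ge\beta\bar s/2$, so $\lambda^tg_i\ge\kappa L$ unless $t\ge(1-o(1))L$. Each factor in (18) is then at most $e^{-(\kappa'-o(1))L}$. Summing over traders and times gives

$$\mathbb P(\text{at least }k\text{ traders stray by time }T_1)\le\min\{e^{-1.5\kappa L},\,e^{-c_0kL/2}\},\qquad k\ge2.\tag{19}$$

**Settling.** In each period, with conditional probability at least $c$, a trader picks a market of maximal attraction and scores at least $\bar s/2$. That market then has leads above $1/r$. Except with negligible probability, this happens within $1/r$ periods, and by (i) the trader then stays there until time $H$.

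The trader's advantage in attraction at time $H$ is then at least $\sum_{k<H/2}r\lambda^kS(H-1-k)$. By Azuma's inequality, this sum exceeds $\bar s/2$ except with probability $e^{-c/r}$. So (6) applies.

**The first stray.** Start a block with counts $\mathbf n$. Introduce a *frozen* process, in which all traders stay at home while their softmax choices are still drawn and recorded. Couple it with the true process up to the first stray. The bounds (18) and (19) also hold for the recorded strays.

Fix a trader $i$ with home $m$ and a market $m'\ne m$. Abbreviate $\rho(s)=\rho_{n_m+R}(s)$ and $\rho=\rho(1)$. For $t\ge H$, all leads of this trader in the frozen process equal $\Lambda_t+O(e^{-L})$, where

$$\Lambda_t=\sum_{k<H}v_kS(t-1-k),\qquad \mathbb Ee^{-s\Lambda_t}=\rho(s)\big(1+O(e^{-L})\big)\quad(0<s\le2).$$

The variable $\Lambda_t$ is independent of the history up to time $t-H$. The trader records $m'$ with conditional probability $e^{-\Lambda_t}(1+O(e^{-L}))+O(e^{-2\Lambda_t})$. By (16), its mean is $\rho$ up to a negligible relative error.

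Two recorded strays by this trader, at times $t\ge H$ and $t+l$, have probability at most $C\,\mathbb Ee^{-\Lambda_t-\Lambda_{t+l}}$. For $l\le1/r$ this is at most $C\rho(5/4)$, since $\lambda^l\ge1/4$. For larger $l$ it is at most $C\rho\,e^{-(\kappa-\varepsilon)\min(l,L')}$. The sum over $t,l\le T_0$ is negligible relative to $T_0\rho$. By (15), (ii) and (19), so are the probabilities of any stray before time $H$ and of strays by two different traders.

Let $E$ be the event that the block contains a stray and that the first one takes $i$ to $m'$. Bonferroni's inequality over $H\le t<T_0$ bounds $\mathbb P(E)$ below by $T_0\rho$, up to a negligible relative error. Conditioning at time $t-H$ bounds it above, to the same accuracy, by

$$\rho\sum_{t\ge H}\mathbb P(T>t-H)=\rho\,\mathbb ET.$$

By (6), the two bounds agree to that accuracy.

**The outcome of a stray.** By (16), for small $c_2$ and large $C_2$,

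$$\mathbb E\big[e^{-\Lambda_t};\ \Lambda_t\notin[c_2/r,\,C_2/r]\big]\le Ce^{c_2/r}\rho(2)+Ce^{-C_2/(2r)}\rho(1/2)\le e^{-c/r}\rho .$$

Repeating the upper bound above, we may therefore assume that $c_2/r\le\Lambda_t\le C_2/r$ at the stray. The trader enters a market of size $n_{m'}+R+1$, and there are three cases.

- If the score is zero, market $m$ keeps leads of at least $c_2/(2r)$.
- If the score exceeds $2C_2/(\beta r^2)$, market $m'$ acquires leads of at least $C_2/(2r)$.
- By (A2), any other score has probability $O(1/(\beta r^2))=O(N^{-M})$.

In the first two cases, (i) shows that the trader stays at the leading market until the block ends, except with negligible conditional probability. That market is then the trader's home. Summing over the $n_m$ traders with home $m$, and using (19) for all other ways of reaching the same counts, we find

$$P(\mathbf n,\mathbf n-\mathbf e_m+\mathbf e_{m'})=T_0\,n_m\,\rho_{n_m+R}\;q_{n_{m'}+R+1}\,\big(1+O(N^{-M})\big).\tag{20}$$

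**The steady state.** Let $w$ be the main term of (20), and let $\mu$ be the product in (4). Then

$$\mu(\mathbf n)\,w(\mathbf n,\mathbf n-\mathbf e_m+\mathbf e_{m'})=T_0\,\mu(\mathbf n-\mathbf e_m)\,q_{n_m+R}\,q_{n_{m'}+R+1},$$

which is unchanged when the move is reversed.

By (15), $w\ge e^{-\kappa L}$, and $\mu$ changes by a factor of at most $e^{3\varepsilon L}$ along an edge. A jump over graph distance $l\ge2$ requires at least $l$ traders to stray. The geometric mean of the two bounds in (19), with weights $4/5$ and $1/5$, bounds its probability by

$$e^{-(1.2\kappa+c_0l/10)L}+e^{-T_0/2}.$$

Since $3\varepsilon<c_0/10$, both conditions of Lemma 1 hold with error $O(N^{-M})$. There are at most $(N+1)^{M-1}$ count vectors, so $\Pi/\mu$ is constant up to a factor $1+O(1/N)$. This proves Theorem 2. ∎

**Proof of Corollary 2.** Let $\rho_\infty=\prod_k\phi(-v_k)$. By (5), as $n$ and $N$ tend to infinity,

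$$\log\frac{\rho_n}{\rho_\infty}=\frac{\gamma+o(1)}{\sqrt n}\sum_k\frac{1-\phi(-v_k)}{\phi(-v_k)}=(1+o(1))\,\frac{\gamma Q}{1-Q}\,\frac L{\sqrt n}.$$

For bounded $n$ the left side is $O(L)$. Also, the product of the $q$'s in (4) is $Q^Ne^{o(N)}$. With $\mathbf y=\mathbf n/N$, Stirling's formula gives

$$\log\mu(\mathbf n)=\text{const}-N\sum_my_m\log y_m-\frac{2\gamma Q}{1-Q}\,L\sqrt N\sum_m\sqrt{y_m}+o(N+L\sqrt N).$$

This proves the formula for finite $\tilde\tau$, and it settles the case $\tilde\tau=0$. If $\tilde\tau=\infty$, the square-root term dominates. The sum $\sum_m\sqrt{y_m}$ is smallest exactly at the vertices of the simplex, so $k=1$.

Let $0<\tilde\tau<\infty$. Put $\psi(y)=y\log y+2\tilde\tau\sqrt y$ and $s=\tilde\tau/(2\sqrt y)$. Then

$$\psi'(y)=\text{const}+2(s-\log s),\qquad \psi''(y)=\frac{1-s}{y}.$$

Suppose that a minimizer of $\tilde F$ has positive coordinates $y_1<y_2$. They have equal values of $\psi'$, so $s_1>1>s_2$. Since $d-\log(1+d)<-d-\log(1-d)$ for $0<d<1$, we also have $s_1-1>1-s_2$. Hence $\psi''(y_1)+\psi''(y_2)<0$. Moving a little mass between the two coordinates then lowers $\tilde F$, which is a contradiction.

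All positive coordinates of a minimizer are therefore equal. If there are $k$ of them, then $\tilde F=2\tilde\tau\sqrt k-\log k$. This expression decreases for $k<\tilde\tau^{-2}$ and increases afterwards. ∎
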